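# How Many Processors Does a Committed Scheduler Need to Match One Clairvoyant Processor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive deadline scheduling in which each job is worth its processing time and must be accepted or declined on arrival. An accepted job that misses its deadline earns nothing and costs $\rho$ per unit of unfinished work. For $\rho=1$, Chen, Tong and He showed that the best competitive ratio on one processor is $3-2\sqrt2$. We ask how many unit-speed processors, with migration, a deterministic online scheduler needs to earn at least the one-processor offline optimum on every instance. For $\rho=1$ the answer is exactly four. For every $\rho>1/4$ it is the least $k$ with $\rho\le\max_{x\ge1}\{x^k(2-x)-x\}$. For $0<\rho\le1/4$ we show only that it is three or four. We also solve the deterministic two-processor problem for $\rho=1$: the optimal ratio is $1/2$ against one offline processor and $1/4$ against two.

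## I. Introduction

In deadline scheduling with commitment, a customer learns on arrival whether a job will be served. The scheduler may later break its promise, but it then forfeits the job's value and compensates the customer for the missing work. On one processor, this contract limits the online guarantee to about 17% of what a clairvoyant scheduler earns [1].

This paper asks how much additional hardware removes that loss entirely. We seek the least number of processors with which a committed online scheduler never earns less than a clairvoyant scheduler with one processor.

The question arises in the application that motivated [1], a garage that charges electric vehicles. The operator cannot buy knowledge of future arrivals, but can install more chargers.

It is not obvious that any fixed number is enough. A job cannot use two processors at once, so a quick succession of ever longer urgent jobs fills any number of them. The scheduler must then break promises, and it must recover every penalty from jobs that the clairvoyant scheduler could not fit in.

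### A. Related Work

Without commitment, and with values equal to processing times, the optimal ratio on one processor is $1/4$ [2], [3]. Koo, Lam, Ngan and To [4] showed that two online processors then match one offline processor. Their algorithm, like Koren's Safe-Risky algorithm [5], protects a feasible set of jobs on one processor and takes risks on the other. Lam and To [6] showed that one processor of twice the speed also suffices.

Chen, Tong and He [1] introduced the penalty on unfinished work studied here and left multiple processors open. Thibault and Laforest [7] and Fung [8] treated multiple processors with a penalty of $\rho$ times the whole value of a failed job. Their guarantees carry over to our contract. At $\rho=1$ the better one, as quoted in [1], is $5-2\sqrt6\approx10.1\%$. Fung [9] also studied unit-length jobs. Schwiegelshohn and Schwiegelshohn [10] considered unbreakable commitments for jobs with slack, and controlled admission by a moving deadline threshold.

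Costly cancellation without a time axis is the buyback problem [11], [12]. Ekbatani, Feng and Niazadeh [13] solve its matching version with prices that grow exponentially in the load.

We borrow three ideas: the protected processor of [4], [5], the moving threshold of [10], and the exponential prices of [13]. Our adversary uses increasing sequences of urgent jobs, as in [1], [11], [12]. The proofs below are self-contained.

### B. Summary of Results

For the contract of [1], where $\rho=1$, the best deterministic ratios against one offline processor are as follows.

| Online processors | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Best ratio | $3-2\sqrt2$ (from [1]) | $1/2$ | at most $6/7$ | $1$ |

With two processors on each side, the best ratio is exactly $1/4$.

We also find the exact number of processors needed for ratio 1 at every $\rho>1/4$. It grows as $\log_2\rho+\log_2\log_2\rho+O(1)$. The matching adversary first forces the scheduler to delay a long job, and then attacks while the end of that job blocks a processor.

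## II. Problem Formulation

A job $T=(r,p,d)$ has release time $r\ge0$, length and value $p>0$, and deadline $d\ge r+p$. Its *window* is $[r,d)$. It is *tight* if $d=r+p$. An instance $I$ is a finite sequence of jobs in order of release. Jobs with equal release times are presented one at a time.

The online scheduler is deterministic and has $k$ unit-speed processors. Preemption and migration are free, but a job uses at most one processor at a time. The scheduler learns of a job at its release and must accept or decline it at once.

An accepted job earns $p$ if it is completed by its deadline. Otherwise it earns nothing and costs $\rho$ times its unfinished work, where $\rho>0$. Let $S(I)$ be the total profit. Let $\mathrm{OPT}_m(I)$ be the largest total length of a set of jobs that can be completed on $m$ processors.

**Definition 1.** A scheduler is *$\alpha$-competitive against $m$ processors* if $S(I)\ge\alpha\,\mathrm{OPT}_m(I)$ for every instance $I$.

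## III. Matching the Offline Optimum with Commitment

Define
$$\rho_k=\max_{x\ge1}\{x^k(2-x)-x\}.$$
For $k=2$ the expression is $-x(x-1)^2$, so $\rho_2=0$. For $k=3$ it is $w-w^2$ with $w=x^2-x$, so $\rho_3=1/4$. The next values are $\rho_4\approx1.05$, $\rho_5\approx2.63$ and $\rho_6\approx5.54$. Taking $x=3/2$ shows that $\rho_k\ge33/32>1$ for $k\ge4$.

**Theorem 1.**

1. If $k\ge4$ and $\rho\le\rho_k$, the algorithm DSF below, on $k$ processors, is 1-competitive against one processor.
2. If $k\ge2$ and $\rho>\rho_k$, no deterministic scheduler on $k$ processors is 1-competitive against one processor.

Thus for $\rho>1/4$ the number of processors needed is the least $k$ with $\rho\le\rho_k$. For $\rho=1$ it is four.

**Theorem 2.** Let $\rho=1$.

1. For every $m\ge1$, the best deterministic ratio of two online processors against $m$ processors is $1/(2m)$.
2. No deterministic scheduler on three processors is $6/7$-competitive against one processor.

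This section gives the algorithms. Section IV proves the impossibility statements.

### A. DSF Scheduling Algorithm

DSF stands for Deadline Scheduling with a Frontier. An offline processor earns at most one unit per unit of time, so each unit of online profit pays for one unit of future time. The *frontier* $F$ marks how far ahead the scheduler has paid. A job due before $F$ can be declined at no cost. We will show that a job reaching beyond $F$ is long enough to pay for the damage of accepting it.

At time $t$ the algorithm also keeps the following state.

- A *cursor* $b$ satisfies $t\le b\le F$. Initially $b=F=0$.
- The *pool* holds accepted jobs that have no time slot yet. Let $W(u)$ be the remaining work of the pool jobs with deadline at most $u$.
- Each *booked* job has a half-open time interval. These intervals may overlap. The *load* $\ell(s)$ is the number of them that contain $s$.

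When $F=t$, one processor serves the pool by earliest deadline first, and $b$ and $F$ move with $t$. When $F>t$, the pool waits and $F$ changes only at arrivals. The processors then run as many as possible of the booked jobs whose intervals contain $t$. Jobs marked *dropped* have the lowest priority, but they still use spare processors, which reduces their penalties.

```
DSF, on arrival of T = (t, p, d):
1   if b + W(u) + p ≤ u for all u ≥ d:
2       accept T into the pool
3   else:
4       a ← min(b, d − p)
5       if a + p ≤ F: decline T
6       else: accept T and call Contend(T, a)
7   while F + W(u) > u for some u with W(u) > 0:
8       remove a pool job of earliest deadline and Append it
```

To specify the subroutines, fix $k\ge4$. We may take $\rho=\rho_k$, since a smaller penalty only raises the profit of the same schedule. Let $q$ attain the maximum that defines $\rho_k$. Then $1<q\le2k/(k+1)$, because the expression decreases beyond that point. Put
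$$\kappa=q-1,\qquad g_j=q^{j-k},\qquad h=\rho q^{-k},\qquad \psi(j)=h\,\frac{q^{\min(j,k)}-1}{\kappa}.$$

The algorithm keeps a set $R$ of at most $k-1$ *exposed* jobs, initially empty. Only exposed jobs can be dropped.

**Append**, for a job with remaining work $x$. Book it in $[b,b+x)$ and add $x$ to both $b$ and $F$.

**Contend**$(T,a)$.

1. If $|R|=k-1$, remove a shortest job from $R$, mark it dropped, and let $z$ be its length. Otherwise let $z=0$.
2. Let $\omega$ be $\rho$ times the measure of $\{s\in[a,a+p):\ell(s)\ge k\}$.
3. Book $T$ in $[a,a+p)$, add it to $R$, and add $p-z-\omega$ to $F$.
4. Move $b$ to the first $s\ge b$ at which the new load satisfies $\psi(\ell(s))<1$.

**Promote**, performed whenever $t=b<F$ between arrivals. If $R$ is empty, set $b=F$. Otherwise remove from $R$ the job whose interval ends first, say at $y$, and set $b=\max(b,y)$.

A completed job may remain in $R$ and may even be marked dropped. This only makes our accounting pessimistic.

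### B. Analyzing the Structure of DSF

Lemma 1 collects the facts we need about the parameters.

**Lemma 1.**

(a) We have $g_1+h+\kappa=1$, $\psi(k)\ge\rho>1$ and $g_1+\dots+g_{k-1}\ge1$. For $j\ge0$,
$$\psi(j+1)-\psi(j)=h+\kappa\psi(j)-\rho\,\mathbf 1[j\ge k].\tag{1}$$

(b) For each $1\le i\le k-2$, at least one of the following holds:
$$q^i(2-q)\ge1,\qquad\qquad g_i+\dots+g_{k-1}\ge1+g_1.$$

*Proof.* (a) Dividing $q^k(2-q)=q+\rho$ by $q^k$ gives $g_1+h=2-q=1-\kappa$. Hence $q^{-k}\le g_1\le1-\kappa$. It follows that $\psi(k)=\rho(1-q^{-k})/\kappa\ge\rho$ and $g_1+\dots+g_{k-1}=(1-g_1)/\kappa\ge1$. Identity (1) follows from $h+\kappa\psi(j)=hq^{\min(j,k)}$.

(b) The sum equals $(1-g_i)/\kappa$, so the second alternative is equivalent to $q^i-q(2-q)\le\rho$.

For $k=4$ we have $q(q-1)\le24/25<\rho$. This is the second alternative for $i=1$. It also gives the first for $i=2$, since $q^2(2-q)=(q+\rho)/q^2$.

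Let $k\ge5$ and suppose the first alternative fails. Then $q^i<1/(2-q)\le(k+1)/2$. We use the bound $\rho\ge\frac13(5/3)^k-\frac53$. For $k\ge6$ it exceeds $(k+1)/2$. For $k=5$ it exceeds $2.6$, while $q(2-q)\ge5/9$ gives $q^i-q(2-q)<22/9$. ∎

We now put a price on the outstanding commitments. The price of the load after time $s$ is
$$H(s)=\int_s^\infty\psi(\ell(u))\,du.$$
The price of a set $A$ of jobs with lengths $p_1\ge p_2\ge\cdots$ is $V(A)=\sum_jg_jp_j$. It has two simple properties.

- **(V1)** The $g_j$ increase, so any other ordering gives a sum at least $V(A)$. Listing a new job $T$ of length $p$ first gives $V(A\cup\{T\})\le g_1p+qV(A)$.
- **(V2)** Suppose that adding a job produces a set of $j$ jobs, all of length at least $v$. Then $V$ grows by at least $g_jv$, because none of the first $j-1$ sorted lengths decreases.

Define the *slack*
$$D(s,A)=F-s-H(s)-V(A).$$
For $s\le b$ let $R(s)=R$. For $s>b$, form $R(s)$ by taking the jobs of $R$ whose intervals end at or after $s$ and deleting the one that ends first, if there is one. The sets $R(s)$ shrink as $s$ grows.

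Lemma 2 says that the time already paid for always covers these prices.

**Lemma 2.** DSF maintains the following invariants.

- **(I1)** $t\le b\le F$, and every booked interval starts by $b$ and ends by $F$.
- **(I2)** $\psi(\ell(s))<1$, and hence $\ell(s)<k$, for all $s\ge b$.
- **(I3)** $D(s,R(s))\ge0$ for all $s\in[t,F]$.

Moreover, after Contend the cursor is at most the old frontier, and the new frontier is at least $a+p$.

*Proof.* The invariants hold initially. Promote preserves (I1) and (I2), and it enlarges no set $R(s)$, so it preserves (I3). The passage of time is harmless; note that when $t=F$, (I3) forces $R=\emptyset$. It remains to check the two subroutines. Primes denote new values.

**Append.** Invariants (I1) and (I2) are clear. By (1) and (I2), the integrand of $H$ grows by less than 1 on $[b,b+x)$. Therefore:

- for $s\le b$, we have $D'(s,R)\ge D(s,R)$;
- for $b<s\le b+x$, we have $H'(s)\le H(b)+b+x-s$, so $D'(s,R)\ge D(b,R)$;
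- for $b+x<s\le F'$, we have $D'(s,R'(s))\ge D(s-x,R(s-x))$.

This proves (I3).

**Contend.** Let $y=a+p$, so that $t\le a\le b\le F<y$. We first prove (I3) after step 3, before the cursor moves.

Lemma 1(a) gives $H(a)\ge\omega$ and $V(R)\ge z$. Hence
$$F'-y=F-a-z-\omega\ge D(a,R)\ge0.$$

*Case 1: $s\le b$.* By (1) and the monotonicity of $\psi$,
$$H'(s)-H(s)\le H'(a)-H(a)=hp+\kappa H(a)-\omega.$$
List $T$ first and then $R$ by decreasing length. The dropped job, if any, comes last and has weight $g_k=1$. By (V1),
$$V(R')+z\le g_1p+qV(R).$$
Since $g_1+h+\kappa=1$ and $p>F-a$, these two bounds give
$$D'(s,R')-D(s,R)\ge\kappa\bigl(p-H(a)-V(R)\bigr)\ge\kappa D(a,R)\ge0.$$

*Case 2: $F<s\le F'$.* Here $R'(s)=\emptyset$ and $H'(s)=h\max(y-s,0)\le F'-s$.

*Case 3: $b<s\le F$.* Put $\sigma=s-b$. Let $B$ consist of the jobs of $R$, other than the dropped one, whose intervals end at or after $s$. Put $i=|B|\le k-2$. Let $A$ be $B$ without the job that ends first, with $A=\emptyset$ if $i=0$.

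Then $A\subseteq R(s)$. Also $R'(s)=A\cup\{T\}$ if $i\ge1$, and $R'(s)=\emptyset$ if $i=0$. Write $D_s=D(s,A)$ and $D_b=D(b,R)$. Both are nonnegative by (I3).

By (I2), the load reaches $k$ only before $b$. Thus (1) gives
$$H'(s)=qH(s)+h(y-s),\qquad \omega\le h(b-a)+\kappa\bigl(H(a)-H(b)\bigr).$$
The inequality $D(a,R)\ge0$ says that $H(a)-H(b)\le D_b+b-a$. So
$$\omega\le(1-g_1)(b-a)+\kappa D_b.$$

Let $G=D'(s,A\cup\{T\})$. Using (V1), then $F<y$, and then the bound on $\omega$,
$$\begin{aligned}
G&\ge qD_s-\kappa(F-s)-h(y-s)+(1-g_1)p-z-\omega\\
&\ge qD_s+(1-g_1)(s-a)-z-\omega\\
&\ge qD_s-\kappa D_b+(1-g_1)\sigma-z.
\end{aligned}$$
Put
$$\Delta=D_s-D_b=V(R)-V(A)+\int_b^s\psi(\ell(u))\,du-\sigma.$$
Because $D_s,D_b\ge0$, every $\theta\in[\kappa,q]$ satisfies
$$G\ge\theta\Delta+(1-g_1)\sigma-z.\tag{2}$$

If $z=0$, take $\theta=\kappa$. Since $\Delta\ge-\sigma$, we get $G\ge h\sigma\ge0$.

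If $z>0$ and $i=0$, take $\theta=1$. Then $G\ge V(R)-z-g_1\sigma\ge-g_1p$, so $D'(s,\emptyset)=G+g_1p\ge0$.

Finally, let $z>0$ and $i\ge1$. Then $R$ has $k-1$ jobs, all of length at least $z$. By (I1), the intervals of the jobs in $B$ contain $[b,s)$. These jobs therefore have length at least $\mu=\max(\sigma,z)$, and the load on $[b,s)$ is at least $i$. Build $R$ from $A$ by first completing $B$, and apply (V2) at each step. This gives
$$\Delta\ge g_i\mu+(g_{i+1}+\dots+g_{k-1})z+(\psi(i)-1)\sigma.$$
With $\theta=1$, inequality (2) yields
$$G\ge(g_i-g_1)\mu+(g_{i+1}+\dots+g_{k-1}-1)z\ge(g_i+\dots+g_{k-1}-g_1-1)z.$$
With $\theta=q$, the term $qg_{k-1}z$ cancels $-z$, and (2) yields
$$G\ge\bigl(g_{i+1}+\psi(i+1)-1\bigr)\sigma\ge\bigl(q^i(2-q)-1\bigr)\sigma.$$
The last step uses $g_{i+1}=g_1q^i$ and $\psi(i+1)\ge hq^i$. By Lemma 1(b), one of these two bounds is nonnegative. This completes Case 3.

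Now step 4 moves the cursor to $b'$. All intervals start by $b$, so the new load is nonincreasing on $[b,\infty)$. Hence (I2) is restored. Since $\psi(\ell'(F))=h<1$, we have $b'\le F$, and (I1) holds. On $[b,b')$ the integrand of $H'$ is at least 1. Thus $D'(s,R')\ge D'(b,R')\ge0$ for $b<s\le b'$, and (I3) survives the move. ∎

Let $U$ be the set of times $t$ with $F>t$, and let $P$ be the total work done on jobs while they are in the pool. The quantity $F-t$ starts and ends at zero and falls at unit rate on $U$. Hence the measure $|U|$ is the sum of all jumps of $F$.

Lemma 3 bounds the profit in these terms.

**Lemma 3.** DSF earns at least $|U|+P$.

*Proof.* When a job is appended or promoted, whatever remains of its interval starts at the cursor, and the cursor then moves to its end. So at most one such job is active at any time. At most $k-1$ jobs are exposed. Thus every booked job that is not dropped runs throughout its interval. By Lemma 4 below it meets its deadline, as does every job that is never taken from the pool. The value lost is at most $\sum z$.

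The unfinished work totals $\int\max(\ell(s)-k,0)\,ds$, with $\ell$ the final load. By (I2), Append does not increase this integral. Contend increases it by $\omega/\rho$. So the penalties total $\sum\omega$.

The accepted length is $P+\sum_{\text{Append}}x+\sum_{\text{Contend}}p$. Subtracting $\sum(z+\omega)$ leaves $P$ plus the sum of the jumps of $F$. ∎

### C. Upper Bounding the Optimal Offline Value

This subsection uses only the pseudocode, the rule for serving the pool, and the following properties, which DSF has by Lemma 2.

> **(∗)** Always $t\le b\le F$. Append books the interval $[b,b+x)$, raises $b$ by at most $x$, and raises $F$ by at least $x$. Contend books $[a,a+p)$, leaves $b$ at most the old frontier, and leaves $F\ge a+p$.

**Lemma 4.** Every booked interval lies in its job's window, and no job misses its deadline while in the pool. If a job with deadline $d$ is declined or booked during an arrival, then $F\ge d$ once that arrival has been processed.

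*Proof.* Between arrivals, $F+W(u)\le u$ whenever $W(u)>0$. Indeed, the loop in lines 7–8 establishes this, and afterwards $F$ grows only while every positive $W(u)$ falls at the same rate. Since $F\ge t$, no pool job misses its deadline.

When the loop starts, $b+W(u)\le u$ whenever $W(u)>0$. If the arrival changed $W(u)$, this is the test in line 1. Otherwise it holds because $b$ is at most the old frontier. Appending a job of earliest deadline preserves this inequality, so appended jobs end by their deadlines. For Contend we have $t\le a\le d-p$.

During the loop, $F+W(u)$ never decreases. So if $F+W(u)>u$ at its start or at any later point, it ends with $W(u)=0$ and $F>u$. Each appended job has such a $u$ at or after its deadline, which proves the last claim for appended jobs.

Now let the new job fail line 1, and let $b_0$ be the cursor on arrival. Then $b_0+W(u)+p>u$ for some $u\ge d$. After lines 5–6 we have $F\ge a+p=\min(b_0+p,d)$. Either $F\ge d$ already, or $F+W(u)>u$ and the loop ends with $F>u\ge d$. ∎

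Lemma 5 follows by the standard argument for earliest deadline first, applied outside $U$.

**Lemma 5.** $\mathrm{OPT}_m(I)\le m(|U|+P)$.

*Proof.* It suffices to show that each offline processor does at most $P$ work outside $U$. Call a time *free* if it is not in $U$. Call a job *deficient* if it receives less than its length in the pool; this includes all jobs that never enter the pool. By Lemma 4, a deficient job is in the pool at every free time in its window.

For a deficient job $j$, let $\tau_j\ge0$ be least such that, at every free time in $[\tau_j,d_j)$, the pool serves a job with deadline at most $d_j$. Then $\tau_j\le r_j$.

A job served at such a time has been in the pool since its release. By minimality, that release is at least $\tau_j$. So its window lies in $[\tau_j,d_j)$.

Let $Z$ be the union of the intervals $[\tau_j,d_j)$. The pool does $|Z\setminus U|$ work on the jobs whose windows lie in $Z$. No single processor can do more on them outside $U$. The remaining jobs are not deficient, so the pool serves them in full. ∎

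### D. Proving Theorem 1, Part 1

Lemmas 3 and 5 give $S(I)\ge|U|+P\ge\mathrm{OPT}_1(I)$. ∎

### E. Proving the Guarantee in Theorem 2

Let $k=2$ and $\rho=1$. We keep the pseudocode and the execution rule. We replace the exposed set and the subroutines by two *lanes*.

A lane holds booked jobs with disjoint intervals. It has an *end*, by which all these intervals finish, and a *stake*, the total length of its jobs. The early lane has end $b$ and stake $X$. The late lane has end $e\ge b$ and stake $Y$. All four numbers start at zero. When time reaches a lane's end, the lane is emptied and its end moves with $t$.

**Append**, for a job of length $p$ with remaining work $x$. Book it in $[b,b+x)$ on the early lane. Add $x$ to that lane's end, $p$ to its stake, and $x+p$ to $F$. If this lane now ends after the other, exchange their names.

**Contend**$(T,a)$. Let $z=\min(X,Y)$ and $M=\max(X,Y)$. Add $2(p-z-(b-a))$ to $F$, and drop all jobs of a lane with stake $z$. The other lane becomes the early lane, with end $e$. Book $T$ in $[a,y)$, where $y=a+p$. It alone forms the late lane, with end $y$.

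**Lemma 6.** This algorithm maintains
$$F-t\ge(b-t)+\tfrac12(e-t)+\tfrac12\max(X,Y)+\min(X,Y),\tag{3}$$
$$F-e\ge\tfrac12Y.\tag{4}$$

*Proof.* While $t<b$, the right side of (3) falls faster than the left. While the early lane is empty and $b=t$, (3) follows from (4). When $b=e=t$, both say only that $F\ge t$.

Append raises the right side of (3) by at most $x+p$, so (3) is preserved. Inequality (4) needs checking only if the lanes are exchanged. It then reads $F+p-b\ge(X+p)/2$ in the old values. This holds because (3) gives $F-b\ge X/2$.

For Contend, put
$$\Pi=(b-a)+\tfrac12(e-a)+\tfrac12M+z.$$
Since $t\le a\le b$, inequality (3) gives $\Pi\le F-a<p$. The right side of (3) grows by at most
$$(e-b)+\tfrac12(y-e)+\left(\tfrac12p+M\right)-\left(\tfrac12M+z\right).$$
The jump of $F$ exceeds this amount by $p-\Pi>0$, so (3) is preserved. Finally, $\Pi\ge\frac32(z+b-a)$, so
$$F'-y=F-a+p-2(z+b-a)\ge p-\tfrac13\Pi\ge\tfrac23p.$$
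This proves (4). ∎

By (4) we have $e\le F$, so (∗) holds and Lemmas 4 and 5 apply.

Jobs that are not dropped are completed, so the value lost is at most $\sum z$. By induction, the load is at most 1 from $b$ on and is zero from $e$ on. Hence Append creates no unfinished work, and Contend creates at most $b-a$.

A job accepted into the pool contributes at most $2p$ to $|U|+P$. A call to Contend contributes $2(p-z-(b-a))$. Therefore $|U|+P\le2S(I)$, and Lemma 5 gives $\mathrm{OPT}_m(I)\le2m\,S(I)$. ∎

## IV. Upper Bound on the Competitive Ratio

The adversary releases *bursts*. A burst of unit $\lambda$ consists of tight jobs of lengths $\lambda,\lambda\eta,\lambda\eta^2,\dots$, presented in this order at one instant, where $\eta>1$. The adversary chooses when to stop.

Fix $1\le n\le k$. For the accepted jobs of a burst, define
$$Q=(\text{total length of the }n\text{ longest})-\rho\,(\text{total length of all but the }k\text{ longest}).$$
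The windows in a burst are nested, so $k$ processors can do no more work on these jobs than the total length of the $k$ longest. Hence a scheduler that completes at most $n$ of them earns at most $Q$ from the burst.

**Lemma 7.** Suppose that $\gamma>0$ satisfies
$$\gamma\,(1-x^{-n}-\rho x^{-k})<x-1\quad\text{for all }x\ge1.\tag{5}$$
For every $\eta>1$ close enough to 1 and every $C\ge0$, there is an $N$ with the following property. Whatever the scheduler does, the adversary can stop a burst of unit $\lambda$ at a job of length $y\le\lambda\eta^N$ such that
$$\gamma Q+C\lambda<y.$$

*Proof.* By scaling, take $\lambda=1$. For $\eta$ close to 1, (5) still holds with $\eta\gamma$ in place of $\gamma$, because only a compact range of $x$ matters.

Suppose no $N$ works. By König's lemma there is an infinite sequence of decisions with $\gamma Q+C\ge\eta^i$ after the job of length $\eta^i$, for every $i$. It accepts infinitely many jobs. Let $\Sigma_j$ be the total length of the first $j$ accepted jobs. Applying the inequality just before the next acceptance gives, for $j>k$,
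$$\Sigma_{j+1}-\Sigma_j\le\eta\gamma\,(\Sigma_j-\Sigma_{j-n}-\rho\Sigma_{j-k})+\eta C.$$

Since $\Sigma_j\to\infty$, the number $x=\limsup\Sigma_{j+1}/\Sigma_j$ is finite and at least 1. Also $\liminf\Sigma_{j-l}/\Sigma_j\ge x^{-l}$ for each fixed $l$. Dividing by $\Sigma_j$ and taking upper limits gives
$$x-1\le\eta\gamma\,(1-x^{-n}-\rho x^{-k}),$$
a contradiction. ∎

**Proof of Theorem 1, Part 2.** Take $n=k-1$ and $\gamma=1$. Then (5) says exactly that $\rho>\rho_k$. Fix a suitable $\eta$.

Let $N_1$ be given by Lemma 7 for $C=0$, and put $\lambda=\eta^{N_1}$. The first burst will have unit 1, so its total length is at most $(N_1+1)\lambda$. The second will have unit $\lambda$ and will use $C=N_1+1$. Choose $L$ larger than the greatest possible total length of the two bursts.

At time 0, release $T_0=(0,L,L+\lambda)$ and then the first burst. Stop it at a length $y_1\le\lambda$ with $Q_1<y_1$.

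Suppose the scheduler finishes $T_0$ by time $L$. The adversary then releases nothing more. Job $T_0$ held a processor throughout $[0,L)$, so at most $k-1$ burst jobs were completed. The profit is at most $L+Q_1<L+y_1$. One offline processor earns $L+y_1$ by running the last burst job and then $T_0$.

Otherwise, release the second burst at time $L$. Stop it at a length $y_2$ with
$$Q_2+(N_1+1)\lambda<y_2.$$
One offline processor earns $L+y_2$ by ignoring the first burst. If the scheduler does not complete $T_0$, it earns less than $L$. If it does, then $T_0$ runs for a positive time in $[L,L+\lambda)$. Every completed job of the second burst runs throughout that interval, so there are at most $k-1$ of them. The profit is then at most
$$L+(N_1+1)\lambda+Q_2<L+y_2.$$
In every case the scheduler earns less than $\mathrm{OPT}_1$. ∎

**Proof of the upper bounds in Theorem 2.** Let $\rho=1$ and use a single burst of unit 1 with $n=k$.

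For $k=2$ we have
$$x-1-2(1-2x^{-2})=\frac{(x-2)^2(x+1)}{x^2}.$$
Hence (5) holds for every $0<\gamma<2$. Take $C=\eta^m$. The profit is at most $Q<y/\gamma$. If $Q\le0$, the scheduler has no positive ratio. Otherwise $y>\eta^m$, so the burst has at least $m$ jobs and $\mathrm{OPT}_m\ge my/\eta^m$. The ratio is then below $\eta^m/(\gamma m)$. Letting $\eta\to1$ and then $\gamma\to2$ gives the bound $1/(2m)$.

For $k=3$, take $\gamma=7/6$ and $C=0$. Condition (5) reads $x+\frac73x^{-3}>\frac{13}6$. The left side has minimum $\frac43\cdot7^{1/4}$, and $7^{1/4}>13/8$, so the condition holds. The profit is less than $\frac67y\le\frac67\mathrm{OPT}_1$. ∎

Simultaneous releases are only a convenience. Each argument uses finitely many strict inequalities, so the jobs of a burst may be spaced a small time apart, as in [1]. In the two-burst argument, the total spacing of the second burst should also be less than the work left on $T_0$ at time $L$.

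## V. Conclusion

When value equals processing time and the penalty equals the unfinished work, a deterministic committed scheduler needs exactly four processors to match one clairvoyant processor. With two processors on each side, its optimal ratio is $1/4$. The number of processors needed for ratio 1 is now known at every penalty rate above $1/4$.

Two questions about three processors remain open: whether they suffice for $0<\rho\le1/4$, and what their exact ratio is at $\rho=1$. We also do not know whether randomization can save a processor.
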